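# Practical Stability of Self-Triggered Adaptive Min-Max MPC With Compact Constraints: A Direct Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu and Shi stated that their self-triggered adaptive min-max model predictive control (MPC) scheme is recursively feasible and input-to-state practically stable (ISpS) at triggering instants. This note proves that result in a few lines, without a Lyapunov function. The hypotheses are theirs: compact constraints, standard terminal conditions, and set estimates that contain the true parameter. Their argument also aims at a sharper conclusion, namely an offset that vanishes with the disturbance bound. We obtain such a bound from one comparison of Bellman operators, with explicit constants and at every time step, provided that the predicted parameter sets are nested and the terminal set contains a ball about the origin. The original argument uses both provisos tacitly. Two examples show that neither can be dropped from the sharper conclusion.

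**Index Terms:** Adaptive MPC, min-max control, self-triggered control, practical stability.

## I. Introduction

A self-triggered controller decides at each sampling instant when the next measurement will be taken, and so saves both communication and computation [2]. Between samples the plant runs in open loop. Min-max MPC suits this setting because it enforces the constraints against every admissible uncertainty.

For periodic min-max MPC, Limon et al. [3] showed that the optimal cost is an ISpS-Lyapunov function. Explicit state bounds are derived in [4], a survey is given in [5], and a recent Lyapunov analysis appears in [6]. A self-triggered version is proposed in [7] and extended to multi-agent systems in [8]. For adaptive tube MPC, the role of shrinking parameter sets is made explicit in [9], [10]. Zhang, Liu and Shi [1] combined the scheduler of [7] with a set-membership estimator and a time-varying weight. Their main theorem [1, Theorem 2] asserts ISpS at triggering instants.

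The proof in [1], like the later one in [8], works with the optimal self-triggered cost. It concatenates candidate policies, compares horizons, verifies three Lyapunov inequalities, and invokes an ISpS-Lyapunov theorem. Here we give a shorter argument that invokes no stability theorem. It has the following features.

1. The theorem of [1], under its own hypotheses, follows from the invariance of the feasible set (Theorem 1). No decrease of the cost is needed.
2. If the predicted parameter sets are nested and the terminal set contains a ball about the origin, the state obeys an exponential bound whose offset vanishes with the disturbance bound (Theorem 2). We use the ordinary periodic min-max cost, so the scheduler and the weight enter through a single inequality. No candidate policy or worst-case sequence is constructed.
3. Without either additional condition, the bound of Theorem 2 can fail for the algorithm of [1].

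The tools behind Theorem 2 are classical. They are the monotonicity of dynamic programming [11], [3], the extension of a local cost bound by compactness [3], and a geometric series as in [4]. The contribution is their short arrangement for the adaptive scheme, together with the identification of what each conclusion requires.

Section II fixes the setting, and Section III records what is needed from the estimator. Section IV describes the controller and contains both proofs. Section V gives the examples, and Section VI concludes.

*Notation:* $\mathbb N_{[a,b]}$ is the set of integers from $a$ to $b$, and $\|\cdot\|$ is the Euclidean norm. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Cost functions may take the value $+\infty$, and inequalities between them are pointwise. An empty product of operators is the identity.

## II. Preliminaries and problem formulation

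The plant is

$$x_{t+1}=\mathcal F(x_t,u_t,v_t,d_t)=f(x_t,u_t)+g(x_t,u_t)v_t+d_t, \tag{1}$$

with $f(0,0)=0$ and $g(0,0)=0$. The parameter $v_t\in\mathcal V$ and the disturbance $d_t\in\mathcal D$ are unknown. The controller must enforce $x_t\in\mathcal X$ and $u_t\in\mathcal U$. As in [1], all four sets are compact and contain the origin. The state is measured at instants $0=t_0<t_1<\cdots$, and we write $H_k=t_{k+1}-t_k$.

**Definition 1 (ISpS [3], [4]).** The closed loop is ISpS in a set $\Omega$ at triggering instants if there are $\zeta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $c\ge0$ such that

$$\|x_{t_k}\|\le\zeta(\|x_0\|,k)+\gamma\big(\sup_t\|d_t\|\big)+c \tag{2}$$

for all $k$, all $x_0\in\Omega$ and all admissible uncertainties. We call $c$ the offset.

**Definition 2 (Robustly controllable sets).** Given a terminal set $\mathcal X_f\subseteq\mathcal X$, let $\mathcal X_0=\mathcal X_f$ and

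$$\mathcal X_{j+1}=\{x\in\mathcal X:\ \mathcal F(x,u,\mathcal V,\mathcal D)\subseteq\mathcal X_j\text{ for some }u\in\mathcal U\}. \tag{3}$$

Our aim is to establish (2) in $\mathcal X_N$, where $N\ge1$ is the prediction horizon, and then to quantify $\zeta$ and $c$.

## III. Parameter estimation

In [1] the parameter obeys $v_{t+1}=\eta(v_t,\delta_t)$ with $\delta_t\in\mathcal M$. At time $t_k$ the estimator supplies a set $\hat{\mathcal V}_{i|t_k}$ for each $v_{t_k+i}$, starting from $\hat{\mathcal V}_{0|0}=\mathcal V$. It writes $\hat{\mathcal V}_{i|t_k}$ as an intersection of zonotopes $\mathcal Z_s$ and puts

$$\hat{\mathcal V}_{i+1|t_k}=\mathcal V\cap\bigcap_s\eta_c(\mathcal Z_s,\mathcal M). \tag{4}$$

Here $\eta_c(\mathcal Z,\mathcal M)\supseteq\eta(\mathcal Z,\mathcal M)$ is a centered inclusion function. At $t_{k+1}$, the values ruled out by the new measurement are removed from the propagated set.

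The only property that we use throughout is the one that defines a set-membership estimate:

$$v_{t_k+i}\in\hat{\mathcal V}_{i|t_k}\subseteq\mathcal V,\qquad i\in\mathbb N_{[0,N-1]}. \tag{5}$$

It is also the premise of the proofs in [1]. It holds by induction, since neither propagation nor the removal of falsified values loses the true parameter. (The measurement $x_t$ constrains $v_{t-1}$. For a time-varying parameter, the information sets of [1] must be read with this index.)

The next property is used only for the sharper bound.

**Definition 3 (Nested predictions).** The predictions are nested if, for all $k$,

$$\hat{\mathcal V}_{i|t_{k+1}}\subseteq\hat{\mathcal V}_{i+H_k|t_k},\qquad 0\le i<N-H_k. \tag{6}$$

**Remark 1.** The choice of zonotopes is left open in [1], and it can always be made so that (6) holds. Using the same zonotopes in the update as in the prediction gives (6) for $i=0$. If (6) holds at index $i$, append the zonotopes used for $\hat{\mathcal V}_{i+H_k|t_k}$ to those used for $\hat{\mathcal V}_{i|t_{k+1}}$. The latter intersection is unchanged, and (4) gives (6) at index $i+1$.

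## IV. Self-triggered adaptive min-max MPC

We first restate the controller of [1] in operator form and then analyze the closed loop.

### A. Min-max optimization

Let $\ell\ge0$ and $\ell_f\ge0$ be the continuous stage and terminal costs. To encode the terminal constraint, redefine $\ell_f=+\infty$ outside $\mathcal X_f$. For $\varphi:\mathbb R^{n_x}\to[0,\infty]$ and $i\in\mathbb N_{[0,N-1]}$, put

$$(T_{k,i}\varphi)(x)=\inf_{u\in\mathcal U}\Big\{\ell(x,u)+\sup_{v\in\hat{\mathcal V}_{i|t_k},\,d\in\mathcal D}\varphi(\mathcal F(x,u,v,d))\Big\} \tag{7}$$

if $x\in\mathcal X_{N-i}$, and $(T_{k,i}\varphi)(x)=+\infty$ otherwise. Each $T_{k,i}$ preserves inequalities and commutes with the addition of a constant. The cost-to-go from stage $i$ is

$$P_{k,i}=T_{k,i}T_{k,i+1}\cdots T_{k,N-1}\ell_f,\qquad i\in\mathbb N_{[0,N]}. \tag{8}$$

This function is denoted $V_{N-i}$ in [1]. We keep the index $k$ because it depends on the current estimates.

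For $H\in\mathbb N_{[1,N]}$, the problem with $H$ open-loop steps is

$$V_k^H(x)=\min_{u_0,\dots,u_{H-1}\in\mathcal U}\ \sup_{v_l\in\hat{\mathcal V}_{l|t_k},\,d_l\in\mathcal D}\Big\{\frac1{\beta_k}\sum_{l=0}^{H-1}\ell(z_l,u_l)+P_{k,H}(z_H)\Big\}. \tag{9}$$

Here $z_0=x$ and $z_{l+1}=\mathcal F(z_l,u_l,v_l,d_l)$. For every uncertainty in the supremum, the inputs must ensure $z_0,\dots,z_{H-1}\in\mathcal X$ and $z_H\in\mathcal X_{N-H}$. An infeasible problem has value $+\infty$. As in [1], a feasible problem is understood to have a minimizer.

The weight $\beta_k$ is adapted in [1] to the diameter of the estimate. We need only $1\le\beta_k\le\beta_{\max}$.

### B. Self-triggering scheduler

Given $H_{\max}\in\mathbb N_{[1,N]}$, the controller selects

$$H_k=\max\{H\in\mathbb N_{[1,H_{\max}]}:\ V_k^H(x_{t_k})\le V_k^1(x_{t_k})\}. \tag{10}$$

It applies the $H_k$ minimizing inputs of (9), measures the state, updates the estimates, and repeats.

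### C. Recursive feasibility and closed-loop stability

The following is Assumption 1 of [1].

**Assumption 1.** The set $\mathcal X_f$ contains the origin. There are a feedback $\kappa_f$, a function $\alpha\in\mathcal K$ and constants $\sigma_1,\sigma_2,\sigma_3>0$ such that:

1. $\mathcal F(x,\kappa_f(x),\mathcal V,\mathcal D)\subseteq\mathcal X_f$ for $x\in\mathcal X_f$;
2. $\kappa_f(\mathcal X_f)\subseteq\mathcal U$;
3. $\ell(x,u)\ge\sigma_1\|x\|$ on $\mathcal X\times\mathcal U$;
4. $\sigma_2\|x\|\le\ell_f(x)\le\sigma_3\|x\|$ on $\mathcal X_f$;
5. $\ell(x,\kappa_f(x))+\ell_f(\mathcal F(x,\kappa_f(x),v,d))\le\ell_f(x)+\alpha(\|d\|)$ on $\mathcal X_f\times\mathcal V\times\mathcal D$.

Define the finite constants

$$M=N\max_{\mathcal X\times\mathcal U}\ell+\sup_{\mathcal X_f}\ell_f,\qquad \bar d=\max_{d\in\mathcal D}\alpha(\|d\|).$$

The first result comprises Theorems 1 and 2 of [1].

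**Theorem 1.** *Let Assumption 1 hold, and let the estimates satisfy (5). For every $x_0\in\mathcal X_N$, the scheme (9), (10) is recursively feasible, and $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t$. The closed loop is ISpS in $\mathcal X_N$ at triggering instants.*

*Proof.* Items 1 and 2 give $\mathcal X_0\subseteq\mathcal X_1$. The recursion (3) preserves inclusions, so $\mathcal X_0\subseteq\mathcal X_1\subseteq\cdots\subseteq\mathcal X_N$. Moreover,

$$V_k^1\le P_{k,0}\le M\quad\text{on }\mathcal X_N. \tag{11}$$

The first inequality holds because $\beta_k\ge1$. For the second, use at each stage an input provided by (3), recalling that $\hat{\mathcal V}_{i|t_k}\subseteq\mathcal V$.

Suppose that $x_{t_k}\in\mathcal X_N$. The set in (10) contains $H=1$, and the selected problem has finite value by (11). By (5), its constraints cover the true uncertainty. Hence the state and input constraints hold for $t_k\le t<t_{k+1}$, and $x_{t_{k+1}}\in\mathcal X_{N-H_k}\subseteq\mathcal X_N$.

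By induction, the scheme stays feasible and $x_t\in\mathcal X$ for all $t$. Since $\mathcal X$ is compact, (2) holds with $c=\max_{x\in\mathcal X}\|x\|$ and any $\zeta$, $\gamma$. ∎

**Remark 2.** This proves the whole statement of [1], because ISpS does not restrict the size of the offset. (See [12] for the general relation between ISpS and bounded sets.) The offset just obtained says nothing about regulation. The inequalities in the proof in [1] aim at an offset of order $\bar d$, which the next theorem supplies.

**Theorem 2.** *In the setting of Theorem 1, suppose also that the predictions are nested and that $\{x:\|x\|\le r\}\subseteq\mathcal X_f$ for some $r>0$. Put*

$$\mu=\max\{\sigma_3,M/r\},\qquad a=\beta_{\max}\mu/\sigma_1.$$

*Then $a>1$, and for all $x_0\in\mathcal X_N$, $k\ge0$ and $t_k\le t<t_{k+1}$,*

$$\|x_t\|\le a\Big(1-\frac1a\Big)^k\|x_0\|+\frac{\beta_{\max}}{\sigma_1}\,(N+aH_{\max})\,\bar d. \tag{12}$$

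*Proof.* Items 3 and 4, applied at a point of norm $r$, give $M\ge(\sigma_1+\sigma_2)r$. Hence $a>1$.

Taking $u=\kappa_f(x)$ in (7) for $x\in\mathcal X_f\subseteq\mathcal X_{N-i}$ gives $T_{k,i}\ell_f\le\ell_f+\bar d$. Outside $\mathcal X_f$ this inequality is trivial. Repeated application yields

$$P_{k,N-j}\le\ell_f+j\bar d,\qquad j\in\mathbb N_{[0,N]}. \tag{13}$$

Write $H=H_k$. By (6) and $\mathcal X_{N-i-H}\subseteq\mathcal X_{N-i}$, we have $T_{k+1,i}\varphi\le T_{k,i+H}\varphi$ for every $\varphi$ and $i<N-H$. Therefore

$$\begin{aligned}P_{k+1,0}&=T_{k+1,0}\cdots T_{k+1,N-H-1}\,P_{k+1,N-H}\\&\le T_{k,H}\cdots T_{k,N-1}(\ell_f+H\bar d)=P_{k,H}+H\bar d.\end{aligned} \tag{14}$$

Along the true trajectory, (5), (10) and (11) give in turn

$$\frac1{\beta_k}\sum_{t=t_k}^{t_{k+1}-1}\ell(x_t,u_t)+P_{k,H}(x_{t_{k+1}})\le V_k^{H}(x_{t_k})\le V_k^1(x_{t_k})\le P_{k,0}(x_{t_k}). \tag{15}$$

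Now set $E_k=P_{k,0}(x_{t_k})-N\bar d$. Then $E_k\le\mu\|x_{t_k}\|$. If $x_{t_k}\in\mathcal X_f$, this follows from (13) with $j=N$ and item 4. Otherwise $\|x_{t_k}\|>r$ and $E_k\le M$. Combining (14), (15) and item 3, we get

$$E_{k+1}\le E_k-\frac{\sigma_1}{\beta_{\max}}\|x_{t_k}\|+H_{\max}\bar d\le\Big(1-\frac1a\Big)E_k+H_{\max}\bar d.$$

Summing the geometric series gives $E_k\le(1-1/a)^k\mu\|x_0\|+aH_{\max}\bar d$.

Finally, every term on the left of (15) is nonnegative. So $\sigma_1\|x_t\|/\beta_{\max}\le E_k+N\bar d$ for $t_k\le t<t_{k+1}$, and (12) follows. ∎

**Remark 3.** Under the hypotheses of Theorem 2, the Lyapunov inequalities of [1] for $W_k=V_k^{H_k}(x_{t_k})$ are by-products. Indeed, (14), (15) and $E_k\le\mu\|x_{t_k}\|$ give

$$\frac{\sigma_1}{\beta_{\max}}\|x_{t_k}\|\le W_k\le\mu\|x_{t_k}\|+N\bar d, \tag{16}$$

$$W_{k+1}-W_k\le H_k\bar d-\frac1{\beta_k}\sum_{t=t_k}^{t_{k+1}-1}\ell(x_t,u_t). \tag{17}$$

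The derivation in [1] relies on both additional conditions. For (16), it treats states outside $\mathcal X_f$ as lying outside a ball. For (17), it uses one symbol for costs-to-go built from different estimates, a step that (6) justifies.

**Remark 4.** Suppose that $\|x\|$ is replaced by $\|x\|^p$, with $p>0$, in items 3 and 4. The same proof gives (12) for $\|x_t\|^p$ and $\|x_0\|^p$, with $r^p$ in place of $r$ in $\mu$. The case $p=2$ covers quadratic costs.

## V. Illustrative examples

These examples are not used in the proofs. They show that neither additional condition of Theorem 2 can be deleted. In both, the state is scalar and

$$\mathcal U=\{0,1\},\qquad\mathcal D=\{0\},\qquad\kappa_f=0,\qquad H_{\max}=\beta_{\max}=1.$$

Thus $t_k=k$ and $\bar d=0$. The dynamics and costs are specified on $\mathcal X\times\mathcal U$. The dynamics extend smoothly, and the costs continuously, to the whole space.

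**Example 1 (Predictions that are not nested).** Let $N=3$, $\mathcal X_f=[-1,1]$, $\mathcal X=\mathcal X_f\cup\{2,3\}$ and $\mathcal V=[-1,1]^3$. Set

$$\mathcal F(x,u,v,0)=\begin{cases}0,&|x|\le1,\\2+u,&x=2,\\v(1),&x=3.\end{cases}$$

Take $\ell=\ell_f=2|x|$ on $\mathcal X_f$, and $\ell=1$ at $x=2,3$. Assumption 1 holds with $\sigma_1=1/3$ and $\sigma_2=\sigma_3=2$. Also $\mathcal X_1=\mathcal X_f\cup\{3\}$ and $\mathcal X_2=\mathcal X_3=\mathcal X$.

Let $\eta(v,\delta)=(v(2),0,0)$, with true parameter $v_t\equiv0$. This map is linear, so $\eta_c$ is exact. It sends $\mathcal V$ onto $S=[-1,1]\times\{0\}^2$, and $S$ onto $\{0\}$. However, $S$ is also the intersection of the zonotopes

$$\mathcal Z_\pm=\{(p,q,\pm q):|p|,|q|\le1\},$$

and each of these is sent onto $S$.

Let the estimator represent the current set by $\mathcal V$ at time $0$ and by $\mathcal Z_+\cap\mathcal Z_-$ afterwards. Let it represent the one-step prediction by $S$ itself. While the state equals $2$, we have $g=0$ and measurements exclude nothing. Hence $\hat{\mathcal V}_{1|t}=S$ and $\hat{\mathcal V}_{2|t}=\{0\}$ at each such time. Property (5) holds, but (6) fails.

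At $x=2$, the input $u=1$ has worst-case path $2,3,\pm1,0$, of cost $4$. The input $u=0$ has predicted path $2,2,3,0$, of cost $3$. Starting from $x_0=2$, the controller therefore chooses $u=0$ forever, and $x_t\equiv2$. Both (12) and (17) fail.

**Example 2 (A terminal set containing no ball).** Let $N=2$, $\mathcal X_f=\{0\}$, $\mathcal X=[-1,1]\cup\{2\}$, $g=0$ and $\ell(x,u)=|x|$, with $\ell_f(0)=0$. Take a constant parameter and keep all estimates equal to $\mathcal V=[-1,1]$, so that (5) and (6) hold. Set

$$f(x,0)=x,\quad f(x,1)=2\quad(|x|\le1),\qquad f(2,u)=0.$$

Assumption 1 holds, $\mathcal X_1=\{0,2\}$ and $\mathcal X_2=\mathcal X$. If $0<|x_0|\le1$, the only feasible input is $u=1$. Thus $x_1=2$ for arbitrarily small $x_0\ne0$. The upper bound in (16) fails for every $\mu$, and (2) cannot hold with zero offset.

## VI. Conclusion

For compact constraints and valid set estimates, the feasibility and ISpS theorems of [1] follow from the invariance of the terminal set. If the predictions are nested and the terminal set contains a ball about the origin, one comparison of Bellman operators gives the explicit bound (12) at all times. The examples show that this sharper bound does not follow from the hypotheses of [1] alone.
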